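# A Short Proof for Adaptive Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shestakov, Parfenov and Beznosikov showed that one adaptive step size, independent of the smoothness constant, gives the rate $\mathcal O(1/\sqrt T)$ for every gradient estimator satisfying a recursive error bound. We give a one-page proof of their theorem. The usual argument weights the estimation errors by the random step sizes. We separate errors from steps by a single Cauchy–Schwarz inequality along the trajectory, which reduces the theorem to an inequality for one number. The proof also gives more: it bounds the expected *squared* gradient norm, with explicit constants, and it allows the step size exponent $\alpha\in(0,\frac12)$ in place of $\alpha\in(0,\frac13)$.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)$$
for a smooth, possibly non-convex function $f$, and methods of the form
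$$x^{t+1}=x^t-\gamma_t g^t,\qquad t=0,1,\dots, \tag{1}$$
where $g^t$ is a random estimator of $\nabla f(x^t)$. In variance reduction methods the error of $g^t$ contracts, up to a term proportional to the last displacement. With a constant step size, such methods need to know the smoothness constant $L$.

Shestakov et al. [2025] removed this requirement for a large class of estimators, biased ones included. Their step size decreases as a power $\alpha$ of the accumulated squared norms of the estimators. The purpose of this paper is to prove their main result, Theorem 3, in a simpler way.

## 2 Related work

### Unified Analyses

Gorbunov et al. [2020] and Li and Richtárik [2020] describe many unbiased estimators by a pair of recursive inequalities. Shestakov et al. [2025] state such a pair for the error $g^t-\nabla f(x^t)$, without unbiasedness. We use their assumption unchanged. The way we merge its two inequalities into one is standard and is present in their analysis.

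### Adaptive Step Sizes

Step sizes built from accumulated gradients go back to Duchi et al. [2011] and McMahan and Streeter [2010]. Comparing the resulting sums with integrals, and bounding all step sizes from below by the last one, are standard devices; see Li and Orabona [2019] and Ward et al. [2019].

For non-convex finite sums, Kavis et al. [2022] analyze the exponent $\alpha=\frac12$ and lose a logarithmic factor. Jiang et al. [2024] introduce the rule studied here, with $\alpha<\frac13$, and remove the logarithm for two particular estimators. Shestakov et al. [2025] extend this guarantee to their whole class. These two papers are the closest to ours.

The proof of Shestakov et al. sums the error recursion twice, once with the weights $\gamma_t$ and once without, as do Kavis et al. The weighted version produces the cubic sum $\sum_t\gamma_t^3\|g^t\|^2$, which is the source of the restriction $\alpha<\frac13$. Three applications of Young's inequality with $\alpha$-dependent exponents then absorb the remaining terms, and the estimators and the errors are bounded in separate stages.

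Two other ideas we use have precedents. Liu et al. [2022] bound the sum of squared estimators and the sum of squared errors in terms of each other. Wang and Yurtsever [2026] apply Cauchy–Schwarz to the products of errors and displacements in an adaptive proximal method, and then bound the result in expectation. In our argument it matters that the resulting inequality is solved on each trajectory before expectations are taken.

## 3 Our Contribution

- **Shorter proof.** We sum the error recursion once, without weights. The weighted Lyapunov function, the cubic sum and Young's inequality with fractional exponents are no longer needed. No lemma from earlier work is assumed beyond the quadratic upper bound for smooth functions.
- **Stronger conclusion.** We bound $\mathbb E\|\nabla f\|^2$ for every $\alpha<\frac12$. The original bound on $\mathbb E\|\nabla f\|$ follows at once, with the same dependence on all parameters.
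- **The summation index.** The step size printed in the original theorem sums over $i\le t-1$, which leaves $\gamma_0$ undefined. The original proof uses $i\le t$, and so does our theorem. We show separately that the printed rule attains the same rate, but with a constant that necessarily depends on the initial step size.

## 4 Main Part

**Notation.** The norm is Euclidean. The function $f$ is differentiable, and $f_*=\inf f>-\infty$. We write $\Delta=f(x^0)-f_*$ and $e^t=g^t-\nabla f(x^t)$.

**Definition 1.** The function $f$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

### Unified Assumption

For $t\ge1$, let $\mathcal F_t$ denote the history of the method at the moment when $x^t$ has been computed and $g^t$ has not yet been drawn.

**Assumption 1** [Shestakov et al., 2025]. There are constants $A,B,C\ge0$ and $\rho_1,\rho_2\in(0,1]$, and a random sequence $\sigma_t^2\ge 0$, such that for all $t\ge1$
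$$
\begin{aligned}
\mathbb E\big[\|e^t\|^2\mid\mathcal F_t\big]&\le(1-\rho_1)\|e^{t-1}\|^2+A\sigma_{t-1}^2+BL^2\|x^t-x^{t-1}\|^2,\\
\mathbb E\big[\sigma_t^2\mid\mathcal F_t\big]&\le(1-\rho_2)\sigma_{t-1}^2+CL^2\|x^t-x^{t-1}\|^2 .
\end{aligned}
$$

Put
$$m=\max\left\{\sqrt{\frac{B\rho_2+AC}{\rho_1\rho_2}},\,1\right\},\qquad W_t=\frac{\|e^t\|^2}{\rho_1}+\frac{A\sigma_t^2}{\rho_1\rho_2},\qquad V_0=\Delta+\frac{\gamma_0}{2}W_0 .$$
Thus $V_0$ is the initial potential of Shestakov et al. Unless stated otherwise, the initial data $x^0,g^0,\sigma_0$ are fixed. We take $g^0\ne0$, so that the step sizes below are defined.

### Convergence Guarantees

**Theorem 1.** Let $f$ be $L$-smooth and let Assumption 1 hold. Let $\alpha\in(0,\frac12)$ and $c=\frac1{1-2\alpha}$. Then method (1) with
$$\gamma_t=\frac{1}{m^{1-\alpha}\left(\sum_{i=0}^{t}\|g^i\|^2\right)^{\alpha}} \tag{2}$$
satisfies, for every $T\ge1$,
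$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2m}{T}\max\left\{(9cV_0)^{\frac1{1-\alpha}},\ (3cL)^{\frac1\alpha}\right\}.$$

The main theorem of Shestakov et al. is an immediate consequence.

**Corollary 1.** In the setting of Theorem 1, for $\alpha\in(0,\frac13)$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|\le\sqrt2\;\frac{(27V_0)^{\frac1{2(1-\alpha)}}+(9L)^{\frac1{2\alpha}}}{\sqrt T}\,\max\left\{\left(\frac{B\rho_2+AC}{\rho_1\rho_2}\right)^{1/4},1\right\}.$$
If the initial data are random, the same bound holds with $\mathbb EV_0$ in place of $V_0$.

Both statements are proved in full in Appendix A.

**Remark 1.** Rule (2) includes the current estimator. This is the rule of Jiang et al. [2024]. It is also the rule that Shestakov et al. use in their appendix when they bound $\sum_t\gamma_t^2\|g^t\|^2$ and $\sum_t\gamma_t^3\|g^t\|^2$. Appendix B treats the delayed rule printed in their statement. It is not needed for the results above.

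## 5 Family of Methods

Theorem 1 gives the rate $\mathcal O(m/T)$ in the squared gradient norm for every estimator satisfying Assumption 1. We illustrate it with one method from each class considered by Shestakov et al. In the first two examples $f=\frac1n\sum_{i=1}^nf_i$ with $L$-smooth $f_i$.

**Finite sum problem.** PAGE [Li et al., 2021] with batch size $b$ and refresh probability $p$ satisfies Assumption 1 with $\rho_1=p$, $B=\frac{1-p}{b}$, $A=C=0$ and $\rho_2=1$. The rate is $\mathcal O\big((1+1/\sqrt{pb})/T\big)$.

**Distributed optimization.** EF21 [Richtárik et al., 2021] averages the local estimators $g_i^t=g_i^{t-1}+\mathcal C(\nabla f_i(x^t)-g_i^{t-1})$, where $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\frac1\delta)\|v\|^2$. Take $\sigma_t^2=\frac1n\sum_i\|g_i^t-\nabla f_i(x^t)\|^2$, so that $\|e^t\|^2\le\sigma_t^2$. The inequality
$$\left(1-\tfrac1\delta\right)\|u+v\|^2\le\left(1-\tfrac1{2\delta}\right)\|u\|^2+2\delta\|v\|^2$$
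gives $\rho_1=A=1$, $\rho_2=\frac1{2\delta}$ and $B=C=2\delta$. The rate is $\mathcal O(\delta/T)$.

**Coordinate methods.** JAGUAR [Veprikov et al., 2024] replaces $b$ uniformly chosen coordinates of $g^{t-1}$ by those of $\nabla f(x^t)$. The same inequality with $\delta=d/b$ gives $\rho_1=\frac b{2d}$, $B=\frac{2d}b$, $A=C=0$ and $\rho_2=1$. The rate is $\mathcal O\big(d/(bT)\big)$.

## Appendix A. Convergence Guarantees

Fix $T\ge1$. Sums over $t$ run from $0$ to $T-1$. We measure the estimators, the errors and the displacements by
$$S=\frac1m\sum_t\|g^t\|^2,\qquad R=\frac1m\sum_t\|e^t\|^2,\qquad D=m\sum_t\|x^{t+1}-x^t\|^2 .$$

**Lemma 1.** Let $f$ be $L$-smooth and let Assumption 1 hold. Suppose that $0<\gamma_t\le\gamma_0$, where $\gamma_0$ is deterministic. Then $S,R,D$ have finite expectations, and
$$\sum_t\gamma_t\|g^t\|^2\le\Delta+\sqrt{RD}+\frac L2D\quad\text{on every trajectory}, \tag{3}$$
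$$\mathbb ER\le\frac{W_0}{m}+L^2\,\mathbb ED . \tag{4}$$

*Proof.* By smoothness and $\nabla f(x^t)=g^t-e^t$,
$$f(x^{t+1})\le f(x^t)-\gamma_t\|g^t\|^2+\|e^t\|\,\|x^{t+1}-x^t\|+\frac L2\|x^{t+1}-x^t\|^2 .$$
Sum over $t$, apply Cauchy–Schwarz to the sum of products, and use $m\ge1$. This gives (3).

Adding the two inequalities of Assumption 1 with weights $\frac1{\rho_1}$ and $\frac A{\rho_1\rho_2}$ gives
$$\mathbb E[W_{t+1}\mid\mathcal F_{t+1}]\le W_t-\|e^t\|^2+m^2L^2\|x^{t+1}-x^t\|^2 . \tag{5}$$
If $\|x^t\|^2$ and $W_t$ are integrable, then so is $\|g^t\|^2$, because $\nabla f$ is Lipschitz and $\|e^t\|^2\le W_t$. Hence so are $\|x^{t+1}\|^2$ and, by (5), $W_{t+1}$. By induction all these expectations are finite. Taking expectations in (5), summing and dividing by $m$ gives (4). ∎

*Proof of Theorem 1.* Put $s_t=\frac1m\sum_{i=0}^t\|g^i\|^2$ and $s_{-1}=0$. Then $\gamma_t=1/(ms_t^\alpha)$ and $0<s_0\le s_t\le S$ for $0\le t<T$. Therefore
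$$\sum_t\gamma_t\|g^t\|^2\ge S^{1-\alpha},\qquad D=\sum_t\frac{s_t-s_{t-1}}{s_t^{2\alpha}}\le\int_0^S\frac{du}{u^{2\alpha}}=cS^{1-2\alpha}. \tag{6}$$
Substitute (6) into (3) and multiply by $2S^\alpha$:
$$2S\le2\Delta S^\alpha+2\sqrt{cRS}+cLS^{1-\alpha}.$$
Since $2\sqrt{cRS}\le S+cR$ and $c\ge1$, on every trajectory
$$S+R\le2\Delta S^\alpha+cLS^{1-\alpha}+2cR . \tag{7}$$

Let $y=\mathbb E[S+R]$. Then $0<s_0\le y<\infty$, and Jensen's inequality gives $\mathbb ES^q\le y^q$ for $q\in(0,1)$. Since $1/m=\gamma_0s_0^\alpha$, inequalities (4) and (6) yield
$$\mathbb ER\le\gamma_0W_0\,y^\alpha+cL^2y^{1-2\alpha}.$$
Take expectations in (7), use $2\Delta+2c\gamma_0W_0\le4cV_0$, and divide by $y$:
$$1\le\frac{4cV_0}{y^{1-\alpha}}+\frac{cL}{y^\alpha}+2\left(\frac{cL}{y^\alpha}\right)^2 .$$
If both $y^{1-\alpha}>9cV_0$ and $y^\alpha>3cL$, the right side would be less than $\frac49+\frac13+\frac29=1$. Hence
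$$y\le\max\left\{(9cV_0)^{\frac1{1-\alpha}},(3cL)^{\frac1\alpha}\right\}.$$
Finally, $\|\nabla f(x^t)\|^2\le2\|g^t\|^2+2\|e^t\|^2$, so $\sum_t\mathbb E\|\nabla f(x^t)\|^2\le2my$. ∎

*Proof of Corollary 1.* The mean of $\|\nabla f(x^t)\|$ is at most its root mean square, and $c<3$ for $\alpha<\frac13$. For random initial data, condition on them and then use the concavity of $v\mapsto v^{1/(2(1-\alpha))}$. ∎

## Appendix B. Delayed Step Sizes

This appendix concerns the rule as printed by Shestakov et al. In the notation of Appendix A it reads
$$\gamma_t=\frac1{ms_{t-1}^\alpha},\qquad t\ge1, \tag{8}$$
and $\gamma_0$ has to be supplied separately. We first show that, for this rule, the constant in Corollary 1 cannot depend on $\alpha$ alone.

**Example 1.** Let $\alpha\in(0,\frac13)$, $\varepsilon\in(0,1)$ and $f(x)=x^2/2$ on $\mathbb R$. Take $x^0=\varepsilon^\alpha$, $g^0=\varepsilon$, and exact gradients for $t\ge1$. Assumption 1 holds with $\rho_1=\rho_2=1$ and $A=B=C=0$. Thus $m=L=1$ and $\gamma_1=\varepsilon^{-2\alpha}$.

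For any $\gamma_0\in[0,\gamma_1]$ we have $V_0\le1$. As $\varepsilon\to0$ we have $x^1=\varepsilon^\alpha-\gamma_0\varepsilon\sim\varepsilon^\alpha$, because $1-2\alpha>\alpha$. Consequently
$$|\nabla f(x^2)|=|(1-\varepsilon^{-2\alpha})x^1|\sim\varepsilon^{-\alpha}\to\infty .$$
At $T=3$, the average gradient norm is therefore unbounded while $V_0$, $L$ and $m$ stay bounded.

The rate does hold if the constant may depend on $\lambda=mL\gamma_0$, the ratio of the initial step size to $1/(mL)$.

**Proposition 1.** Let $f$ be $L$-smooth, let Assumption 1 hold, and let $\alpha\in(0,\frac12)$. Use (8) with $\gamma_0=\gamma_1$, and define $r$ by
$$r^{1-\alpha}=360(1+\lambda)^4\left(V_0+(6L)^{\frac{1-\alpha}{\alpha}}\right).$$
Then, for every $T\ge1$,
$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|\le\big(1+\sqrt{2+\lambda}\big)\sqrt{\frac{mr}{T}}=\mathcal O_{\alpha,\lambda}\left(\frac{V_0^{\frac1{2(1-\alpha)}}+L^{\frac1{2\alpha}}}{\sqrt T}\sqrt m\right).$$

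*Proof.* Let $P=\mathbb E\sum_t\gamma_t\|g^t\|^2$, and note that $\mathbb ED\le m\gamma_0P$. By Cauchy–Schwarz and (4),
$$\mathbb E\sqrt{RD}\le\sqrt{\gamma_0W_0P}+L\,\mathbb ED\le\tfrac12\gamma_0W_0+\tfrac12P+L\,\mathbb ED .$$
Hence (3) gives $P\le2V_0+3L\,\mathbb ED$.

Let $I_t$ be the indicator of the event $6mL\gamma_t>1$, and put $Q=\frac1m\mathbb E\sum_tI_t\|g^t\|^2$. The steps with $I_t=0$ contribute at most $P/2$ to $3L\,\mathbb ED$. The others contribute at most $3\lambda m\gamma_0Q$. Thus
$$P\le4V_0+6\lambda m\gamma_0Q . \tag{9}$$

To bound $Q$, put $\theta=(6L)^{1/\alpha}$. The sequence $I_t$ is non-increasing, $I_0=I_1$, and $I_{t+1}$ is the indicator of the $\mathcal F_{t+1}$-measurable event $s_t<\theta$. In particular,
$$\sum_tI_{t+1}\|g^t\|^2\le m\theta,\qquad I_0\|g^0\|^2\le m\theta .$$
Multiply (5) by $I_{t+1}$ and use $I_{t+1}(W_t-\|e^t\|^2)\le I_t(W_t-\|e^t\|^2)$. Taking expectations and summing gives
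$$\frac1m\mathbb E\sum_tI_t\|e^t\|^2\le\frac{W_0}m+\lambda^2\theta .$$
By smoothness, $\|g^t\|\le\|e^t\|+\|e^{t-1}\|+(1+\lambda)\|g^{t-1}\|$ for $t\ge1$. Therefore
$$Q\le\theta+6\left(\frac{W_0}m+\lambda^2\theta\right)+3(1+\lambda)^2\theta\le\frac{6W_0}m+10(1+\lambda)^2\theta .$$
Since $m\gamma_0\theta=6\lambda\theta^{1-\alpha}$, inequality (9) becomes
$$P\le(4+72\lambda)V_0+360\lambda^2(1+\lambda)^2\theta^{1-\alpha}\le r^{1-\alpha}.$$

The first inequality in (6) still holds, so $\mathbb ES^{1-\alpha}\le r^{1-\alpha}$. This gives $s_0\le r$ and, by Jensen's inequality, $\mathbb E\sqrt S\le\sqrt r$. Moreover, $V_0\le r^{1-\alpha}$ and $L\le r^\alpha$, so (4) yields
$$\mathbb ER\le\gamma_0W_0s_0^\alpha+L\lambda P\le(2+\lambda)r .$$
The claim now follows from $\frac1T\sum_t\|\nabla f(x^t)\|\le\sqrt{m/T}\,\big(\sqrt S+\sqrt R\big)$. ∎
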